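# Wald Tests from MCMC Outputs with Infinite-Dimensional Nuisance Parameters: A Bernstein–von Mises Theorem in Prior Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wald-type statistic of Li, Liu, Yu and Zeng (2018) uses only the posterior draws of the parameter under test. It can therefore be computed when the nuisance parameter is infinite-dimensional, and this paper gives a large sample theory for that case. The observations are i.i.d., and the prior is assumed continuous in total variation along smooth perturbations that generate the tangent space. Limits hold in prior probability, that is, outside a set of true values whose prior probability tends to zero.

First, the marginal posterior satisfies the efficient Bernstein–von Mises theorem if and only if some estimator is efficient. No entropy, nuisance rate or no-bias condition is imposed. At a fixed null value the same holds under nonsingular efficient information and a tail condition, and the test then has nominal size and efficient local power. Second, all conditions are verified for Dirichlet process priors in identified latent variable models with compact parameter and latent spaces and nonsingular efficient information. The kernel must be smooth and must have bounded likelihood ratios or exponential family form. Third, they are verified for identified partially linear probit and logit models with bounded regressors, under any Gaussian prior with full support on the continuous functions, however rough. An example shows that convergence in prior probability cannot in general be improved to almost sure convergence.

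## 1 Introduction

A latent variable model usually contains components about which economic theory says little, such as the distribution of unobserved heterogeneity or the effect of a control variable. With Markov chain Monte Carlo (MCMC), these can be given Dirichlet process or Gaussian process priors at modest cost. Efficient frequentist inference is harder. It requires projecting the score on an infinite-dimensional space, and this projection often has no closed form.

Li, Liu, Yu and Zeng (2018, LLYZ hereafter) proposed a test built from the posterior mean and covariance of the parameter of interest. It never inverts the full information matrix, and they recommend it for models with many parameters. However, their $\chi^2$ limit rests on a normal approximation to the whole posterior in a fixed dimension. Accordingly, their probit application uses normal latent errors and quartic polynomials in the controls. One would like to know whether the test remains correct when such specifications are left unknown.

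The relevant tool is the semiparametric Bernstein–von Mises (BvM) theorem. Bickel and Kleijn (2012), Castillo (2012), Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) proved versions at a fixed true value. These need control of the nuisance posterior, of a likelihood remainder, and of the prior in a least favourable direction. The resulting no-bias conditions can fail even when an efficient estimator is at hand. This led Ray and van der Vaart (2020) to modify the prior, and Yiu et al. (2025) to correct the posterior. For an unknown latent distribution, Franssen, Nguyen and van der Vaart (2024) gave sufficient conditions and verified them in a frailty model and an errors-in-variables model.

A second line of work gives up an exceptional set of true values in exchange for generality. Doob (1949) showed that the posterior is consistent at almost every value, under the prior, whenever the parameter can be recovered from the data; see Miller (2018). Ritov et al. (2014) used this argument to pass root-$n$ consistency from an estimator to the posterior. A rate, however, does not determine a critical value. Cox (1993) and Freedman (1999) showed that posterior probability statements can be badly calibrated even at true values drawn from the prior.

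This paper proves a theorem of Doob's type for the limit distribution. For i.i.d. data and priors that tolerate small perturbations, the efficient BvM theorem holds in prior probability exactly when an efficient estimator exists in the same sense. The estimator never has to be computed. It may use the prior, the null value and the true law of the covariates. This freedom lets us prove its existence in two large classes of models without constructing a least favourable submodel or bounding a nonparametric rate. Our results do not contain the pointwise theorems cited above, since they allow an exceptional set that changes with the sample size. We show that such a set is unavoidable in general.

The proofs draw on three known ideas. The change of variables in the prior comes from Castillo (2012) and Rivoirard and Rousseau (2012). The passage from a likelihood ratio to its conditional expectation follows Le Cam and Yang (1988). The use of moment functions free of the latent variable goes back to the convexity argument of Bickel (1982); see also Bonhomme (2012). What is new is to change variables under the joint law of parameter and data. There the perturbation may depend on the nuisance value in any measurable way, and a posterior draw has the same law as the true value.

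Section 2 describes the models and priors. Section 3 treats a point null hypothesis, and Section 4 treats general functionals. Section 5 gives two applications and the counterexample. Section 6 concludes. The proofs are in the Appendix.

## 2 Bayesian analysis of semiparametric models

Let $\mathbf y=(y_1,\dots,y_n)$ be i.i.d. observations on a standard Borel space. Their law $P_{\theta,\psi}$ has a jointly measurable density $q_{\theta,\psi}$ with respect to a $\sigma$-finite measure $\mu$. The parameter of interest is $\theta\in\Theta\subset\mathbb R^p$. The nuisance parameter $\psi$ lies in a Polish space $\Psi$. In the leading example, $\psi=G$ is the distribution of a latent variable $z$, and
$$
q_{\theta,G}(y)=\int f_\theta(y\mid z)\,G(dz). \tag{1}
$$
If $y$ includes exogenous covariates, their law is absorbed into $\mu$. It cancels from the posterior and needs no prior.

The parameters are independent a priori. The prior of $\psi$ is a probability measure $\Pi$. The prior of $\theta$ has a density $\pi$, which may be improper. An MCMC sampler delivers draws from the marginal posterior, which is proportional to $\pi(\theta)p(\mathbf y\mid\theta)$ with
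$$
p(\mathbf y\mid\theta)=\int\prod_{i=1}^n q_{\theta,\psi}(y_i)\,\Pi(d\psi).
$$

A family of measurable maps $\Phi_t:\Psi\to\Psi$, $0\le t\le1$, with $\Phi_0$ the identity, is called an *admissible perturbation* if, as $t\downarrow0$,
$$
\Phi_t\psi\to\psi\ \text{ for $\Pi$-a.e. }\psi,\qquad \|\Pi\circ\Phi_t^{-1}-\Pi\|_{TV}\to0 .
$$
No rate is required. Examples are Cameron–Martin shifts of a Gaussian process, reweightings of finitely many cells of a Dirichlet process, and shifts of finitely many coefficients of a series prior whose coefficients are independent and have densities.

## 3 Bayesian Hypothesis Testing with an Infinite-Dimensional Nuisance Parameter

### 3.1 Testing a point null hypothesis

Fix an interior point $\theta_0$ of $\Theta$ and consider $H_0:\theta=\theta_0$. Let $\bar\theta$ and $V$ be the posterior mean and covariance of $\theta$. The statistic of LLYZ is
$$
\mathbf T(\mathbf y,\theta_0)=p+(\bar\theta-\theta_0)'V^{-1}(\bar\theta-\theta_0).
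$$
We set $\mathbf T=p$ if these moments do not exist. The test rejects when $\mathbf T-p>c_\alpha$, the upper $\alpha$ quantile of $\chi^2_p$.

Write $P_\psi=P_{\theta_0,\psi}$. Let $\mathbb P$, with expectation $\mathbb E$, be the law under which $\psi\sim\Pi$ and, given $\psi$, the observations are i.i.d. from $P_\psi$. Thus $X_n=o_{\mathbb P}(1)$ means that $P_\psi(|X_n|>\varepsilon)\to0$ in $\Pi$-probability for every $\varepsilon>0$. The null value $\theta_0$ is not averaged over.

A sequence of functions $X_n$ of $(\psi,\mathbf y)$ is *estimable* if $X_n=\hat X_n(\mathbf y)+o_{\mathbb P}(1)$ for some statistics $\hat X_n$. These may depend on $\theta_0$, $\Pi$ and $\mu$.

We write $\mathbb G_nu=n^{-1/2}\sum_{i\le n}u(y_i)$. The norm of $L^2(P_\psi)$ is $\|\cdot\|_\psi$, and its mean-zero subspace is $L_0^2(P_\psi)$. Finally, let
$$
L_n(h)=\frac{p(\mathbf y\mid\theta_0+h/\sqrt n)}{p(\mathbf y\mid\theta_0)},
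$$
with $L_n(h)=0$ when $\theta_0+h/\sqrt n\notin\Theta$.

### 3.2 Large sample theory for the test statistic

A path of densities $q_t$ *has score* $s$ if $t^{-1}(\sqrt{q_t}-\sqrt{q_0})\to\frac12s\sqrt{q_0}$ in $L^2(\mu)$ as $t\downarrow0$.

**Assumption 1.** There are countably many admissible perturbations $\Phi^k$, including the identity, and jointly measurable functions $\dot\ell_\psi(y)\in\mathbb R^p$ and $a^k_\psi(y)$, such that for $\Pi$-a.e. $\psi$:

1. for all $h$ and $k$, the path $q_{\theta_0+th,\,\Phi^k_t\psi}$ has score $h'\dot\ell_\psi+a^k_\psi$;
2. the closure $\mathcal T_\psi$ of $\{a^k_\psi\}_k$ in $L^2(P_\psi)$ is a linear space.

Let $\tilde\ell_\psi$ be $\dot\ell_\psi$ minus its projection on $\mathcal T_\psi$, and put
$$
\tilde I_\psi=P_\psi(\tilde\ell_\psi\tilde\ell_\psi'),\qquad \Delta_n=\mathbb G_n\tilde\ell_\psi .
$$
In all our applications $\mathcal T_\psi$ is the usual nuisance tangent space. Then $\tilde\ell_\psi$ and $\tilde I_\psi$ are the efficient score and information of Bickel et al. (1993).

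**Assumption 2.** $\tilde I_\psi$ is nonsingular for $\Pi$-a.e. $\psi$.

**Assumption 3.** The density $\pi$ is bounded, and is continuous and positive at $\theta_0$. For every $\varepsilon>0$,
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P\left(\int_{|h|>K}|h|^2L_n(h)\,\pi(\theta_0+h/\sqrt n)\,dh>\varepsilon\right)=0. \tag{2}
$$

**Remark 3.1.** Condition (2) concerns only the tails in $\theta$. It can be checked through the inequality
$$
\mathbb E[L_n(h);E_n]\le\int P_{\theta_0+h/\sqrt n,\psi}(E_n)\,\Pi(d\psi), \tag{3}
$$
valid for any event $E_n$ determined by $\mathbf y$. For instance, suppose that some estimator $\check\theta$ satisfies
$$
\sup_{n,\theta}\int E_{\theta,\psi}|\sqrt n(\check\theta-\theta)|^r\,d\Pi<\infty\quad\text{for some } r>p+2.
$$
Take $E_n=\{\sqrt n|\check\theta-\theta_0|\le K/2\}$. Then $\mathbb P(E_n^c)=O(K^{-r})$, and the right side of (3) is $O(|h|^{-r})$ for $|h|>K$. Markov's inequality gives (2).

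**Theorem 3.1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Some estimator is efficient at $\theta_0$, in the sense that* $\sqrt n(\hat\theta_n-\theta_0)=\tilde I_\psi^{-1}\Delta_n+o_{\mathbb P}(1)$.

*(b) $\Delta_n$ is estimable.*

*(c) For every $h$,* $\ \log L_n(h)=h'\Delta_n-\frac12h'\tilde I_\psi h+o_{\mathbb P}(1)$.

**Theorem 3.2.** *Under Assumptions 1–3, condition (a) holds if and only if the total variation distance between the posterior of $\sqrt n(\theta-\theta_0)$ and $N(\tilde I_\psi^{-1}\Delta_n,\tilde I_\psi^{-1})$ is $o_{\mathbb P}(1)$. In that case*
$$
\mathbf T(\mathbf y,\theta_0)-p=\Delta_n'\tilde I_\psi^{-1}\Delta_n+o_{\mathbb P}(1), \tag{4}
$$
*and, for every $h$,*
$$
\int\Big|P_{\theta_0+h/\sqrt n,\psi}(\mathbf T-p>c_\alpha)-\Pr\{\chi^2_p(h'\tilde I_\psi h)>c_\alpha\}\Big|\,\Pi(d\psi)\to0, \tag{5}
$$
*where the argument of $\chi_p^2$ is the noncentrality parameter.*

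**Remark 3.2.** The absolute value in (5) is inside the integral. With $h=0$, the null rejection probability is thus close to $\alpha$ at each $\psi$ outside a set of vanishing prior probability. This is stronger than correctness on average over the prior. The local power is that of the efficient score test of Choi, Hall and Schick (1996).

**Remark 3.3.** Expansion (c) is the analogue, for the integrated likelihood, of the profile likelihood expansion of Murphy and van der Vaart (2000). Their no-bias and Donsker conditions are replaced by (a), which is also necessary. Any estimator that is efficient at $(\theta_0,\psi)$ for $\Pi$-a.e. $\psi$ verifies (a).

**Remark 3.4.** Condition (a) can fail. Let $y_i\sim N(\theta\psi,1)$, $\theta_0=0$ and $\psi\sim N(0,1)$. Then $\Delta_n=\psi\sqrt n\,\bar y$, while the data carry no information on $\psi$. Ritov and Bickel (1990) give identified problems in which the information bound cannot be attained.

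## 4 The Extension of the Test

Many hypotheses concern a functional, such as a quantile, that is not a separate coordinate of the prior. In this section the model is $\{P_\psi\}$ with $\psi\sim\Pi$, and $\theta=g(\psi)\in\mathbb R^p$ for a measurable map $g$. Assumption 1 is read with $h=0$, so that $\mathcal T_\psi$ is the tangent space of the whole model.

Let $\varphi_\psi(y)\in\mathbb R^p$ be jointly measurable, with coordinates in $\mathcal T_\psi$ for $\Pi$-a.e. $\psi$. The efficient influence function of a pathwise differentiable functional lies in this space. Put
$$
\Sigma_\psi=P_\psi(\varphi_\psi\varphi_\psi'),\qquad \theta_n^*=g(\psi)+\frac1n\sum_{i=1}^n\varphi_\psi(y_i),
$$
where $\psi$ is the true value.

**Theorem 4.1.** *Under Assumption 1, the following are equivalent.*

*(a) Some estimator satisfies $\sqrt n(\hat\theta_n-\theta_n^*)=o_{\mathbb P}(1)$.*

*(b) The bounded Lipschitz distance between the posterior of $\sqrt n(\theta-\theta_n^*)$ and $N(0,\Sigma_\psi)$ is $o_{\mathbb P}(1)$.*

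No tail condition appears here, so the posterior moments need not converge. The statistic computed from finitely many draws does not need them. Take $J>p$ independent posterior draws. Let $\widehat{\mathbf T}_J$ be $\mathbf T$ with $\bar\theta$ and $V$ replaced by their sample mean and their sample covariance with divisor $J$.

**Corollary 4.2.** *Suppose that Assumption 1 and Theorem 4.1(a) hold, and that $\Sigma_\psi$ is nonsingular for $\Pi$-a.e. $\psi$. For every $c$,*
$$
\int\Big|P_\psi\{\widehat{\mathbf T}_J(\mathbf y,g(\psi))-p>c\}-\Pr\{(J+1)\chi_p^2/\chi^2_{J-p}>c\}\Big|\,\Pi(d\psi)\to0,
$$
*where the two chi-squared variables are independent.*

**Corollary 4.3.** *Let $y\mid z\sim N_d(z,\Omega)$ and $z\sim G$. Give $G$ a Dirichlet process prior whose base measure has support $\mathbb R^d$. Give $\Omega$ any independent proper prior on the positive definite matrices. Then Assumption 1 holds with $\mathcal T_\psi=L_0^2(P_\psi)$. Hence Theorem 4.1(b) holds for every functional that has an asymptotically linear estimator at $\Pi$-a.e. $\psi$, with a jointly measurable influence function in $L_0^2(P_\psi)$.*

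**Remark 4.1.** Corollary 4.3 covers the distribution function at a point and the marginal quantiles, through their sample versions. For these, the Dirichlet mixture of normals reproduces the classical confidence intervals, in prior probability.

## 5 Illustrations

### 5.1 Testing with an unknown latent distribution

Consider model (1), which goes back to Kiefer and Wolfowitz (1956). Let $\Pi$ be a Dirichlet process on the latent space $\mathcal Z$, with a base measure of full support. Write $r_{\theta,z}=\sqrt{f_\theta(\cdot\mid z)}$.

**Assumption 4.** $\Theta$ is compact and $\mathcal Z$ is a compact metric space. The map $(\theta,z)\mapsto r_{\theta,z}\in L^2(\mu)$ is continuous, and is differentiable in $\theta$ at $\theta_0$ uniformly in $z$. Moreover, one of the following holds:

(i) the ratio $f_{\theta_1}(y\mid z_1)/f_{\theta_2}(y\mid z_2)$ is bounded over all its arguments;

(ii) $\mathcal Z\subset\mathbb R^d$ has nonempty interior, and $f_{\theta_0}(y\mid z)=\exp\{z'S(y)-A(z)\}f_*(y)$.

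**Assumption 5.** For $\Pi$-a.e. $G_0$, the equality $P_{\theta,G}=P_{\theta_0,G_0}$ implies $(\theta,G)=(\theta_0,G_0)$, and the efficient information at $(\theta_0,G_0)$ is nonsingular.

**Theorem 5.1.** *Let Assumptions 4 and 5 hold. Let $\pi$ be bounded, and continuous and positive at $\theta_0$. Then Assumptions 1–3 and Theorem 3.1(a) hold, and so do all conclusions of Theorem 3.2.*

**Remark 5.1.** Case (i) needs no formula for the efficient score. Consider the panel probit model
$$
d_t=1\{v_t+\theta'x_t+z+e_t>0\},\qquad t=1,\dots,\tau,
$$
with $\tau$ fixed. The $e_t$ are i.i.d. $N(0,1)$, the effect $z$ has an unknown law on a compact interval, and $\Theta$ is compact. The covariates are bounded, and $(v_1,x_1)$ has a positive density on a box. The covariates, $z$ and the errors are mutually independent.

Assumption 4(i) holds because the choice probabilities are smooth and bounded away from zero. Put $F_G(u)=\Pr(u+z+e_1>0)$, an analytic function with positive derivative. The gradient of $F_G(v_1+\theta'x_1)$ identifies $\theta$. Analytic continuation and deconvolution then identify $G$.

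Let $u_1=v_1+\theta_0'x_1$. Under $H_0$, the function $d_1\{x_1-E(x_1\mid u_1)\}$ has mean zero given every $z$, so it is orthogonal to $\mathcal T_G$. Its covariance with $\tilde\ell_G$ therefore equals its covariance with $\dot\ell_G$, namely $E[F_G'(u_1)\operatorname{Var}(x_1\mid u_1)]$. This matrix is positive definite, and Assumption 5 follows.

### 5.2 Testing in partially linear probit and logit models

Let $y=(d,x,w)$. The outcome $d$ takes finitely many values, $x\in\mathbb R^p$ is bounded, and $w$ lies in a compact metric space $\mathcal W$. With $\Theta=\mathbb R^p$, suppose that
$$
\log\Pr(d\mid x,w)=\lambda\big(d,\theta'x+\psi(w)\big),
$$
where $\lambda(d,\cdot)$ is twice continuously differentiable with $\lambda''<0$. This includes the logit, the probit and the ordered probit with known cut points.

**Theorem 5.2.** *In this model, let $\Pi$ be any Gaussian measure with full support on $C(\mathcal W)$, and let $E\operatorname{Var}(x\mid w)$ be nonsingular. Let $\pi$ be bounded, and continuous and positive at $\theta_0$. Then Assumptions 1–3 and Theorem 3.1(a) hold, and so do all conclusions of Theorem 3.2.*

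**Remark 5.2.** The flat prior for $\theta$ is allowed. The paths of $\psi$ need only be continuous, and $w$ may have any dimension. The law of $x$ given $w$ need only be measurable in $w$. In particular, no counterpart of the familiar $n^{-1/4}$ rate condition is imposed.

### 5.3 The exceptional set cannot be fixed in advance

Let $\psi\in\ell^2$ and $\Theta=\mathbb R$. One observation is the sequence
$$
y^0=\theta+\sum_{k\ge1}2^{-k}\psi_k+e^0,\qquad y^k=\psi_k+e^k\quad(k\ge1),
$$
with i.i.d. standard normal errors. Give $\theta$ a flat prior. Under $\Pi$, let $\psi_k=\exp(-N_kU_k)$, where the $U_k$ are i.i.d. uniform on $(1,2)$ and $N_k\ge k$ are constants.

**Theorem 5.3.** *In this model, Assumptions 1–3 and Theorem 3.1(a) hold, so (5) holds. Nevertheless, the $N_k$ can be chosen so that*
$$
\limsup_{n\to\infty}P_{\theta_0,\psi}(\mathbf T-1>c_\alpha)=1\qquad\text{for $\Pi$-a.e. }\psi .
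$$

## 6 Conclusion

For i.i.d. models and priors satisfying Assumption 1, the efficient BvM theorem in prior probability is equivalent to the existence of an efficient estimator. When such an estimator exists and Assumptions 2 and 3 also hold, the test of LLYZ has the right size and efficient local power at most nuisance values. The user needs only the posterior draws of $\theta$. Theorem 5.3 rules out a general almost sure version. We have not determined whether one holds for the particular priors of Theorems 5.1 and 5.2. The results concern the exact posterior or independent draws from it, and do not address the mixing of a given sampler.

## 7 Appendix

We use two standard facts about scores.

**(F1)** If $q_t$ has score $s$, then $s$ has mean zero and finite variance under $q_0$, and
$$
\sum_{i\le n}\log\frac{q_{1/\sqrt n}}{q_0}(y_i)=\mathbb G_ns-\tfrac12\|s\|^2+o_P(1)
$$
(van der Vaart, 1998, Lemma 25.14).

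**(F2)** If a path for $(y,z)$ has score $s$, the induced path for $y$ has score $E(s\mid y)$ (Le Cam and Yang, 1988; Bickel et al., 1993, Appendix A.5).

We also use a diagonal argument. If for every $\varepsilon>0$ there are statistics with $\limsup_n\mathbb P(|X_n-\hat X_n^\varepsilon|>\varepsilon)\le\varepsilon$, then $X_n$ is estimable.

### 7.1 Three lemmas

**Lemma 7.1.** *Let Assumption 1 hold. Fix $h$ and a jointly measurable $s_\psi$ with $s_\psi-h'\dot\ell_\psi\in\mathcal T_\psi$ for a.e. $\psi$. There are uniformly integrable variables $\Lambda_n\ge0$ such that*
$$
\Lambda_n=\exp\{\mathbb G_ns_\psi-\tfrac12\|s_\psi\|_\psi^2\}+o_{\mathbb P}(1),\qquad \mathbb E\big|L_n(h)-\mathbb E(\Lambda_n\mid\mathbf y)\big|\to0 .
$$

*Proof.* **Step 1: admissibility is local.** Let $\Phi$ be admissible and let $b$ be bounded and continuous on $\Psi$. The image of the measure $(b\circ\Phi_t)\Pi$ under $\Phi_t$ is $b\cdot(\Pi\circ\Phi_t^{-1})$. Hence
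$$
\|(b\Pi)\circ\Phi_t^{-1}-b\Pi\|_{TV}\le\int|b-b\circ\Phi_t|\,d\Pi+\|b\|_\infty\|\Pi\circ\Phi_t^{-1}-\Pi\|_{TV}\to0 .
$$
Bounded continuous functions are dense in $L^1(\Pi)$, and taking images does not increase total variation. So the convergence also holds for $b=1_B$, for every Borel set $B$.

**Step 2: pasting perturbations.** For $j\ge1$, let $k_j(\psi)$ be the first $k$ with
$$
\|h'\dot\ell_\psi+a_\psi^k-s_\psi\|_\psi<1/j.
$$
Put $B_k=\{k_j=k\}$ and $\Xi^j_t\psi=\Phi_t^{k_j(\psi)}\psi$. Then
$$
\Pi\circ(\Xi_t^j)^{-1}-\Pi=\sum_k\big\{(1_{B_k}\Pi)\circ(\Phi_t^k)^{-1}-1_{B_k}\Pi\big\}.
$$
The norm of the $k$th term is at most $2\Pi(B_k)$, and it tends to zero by Step 1. Thus, for each $j$,
$$
\delta_{n,j}:=\|\Pi\circ(\Xi^j_{1/\sqrt n})^{-1}-\Pi\|_{TV}\to0 .
$$

**Step 3: the joint likelihood ratio.** Under $\mathbb Q_{n,j}$, draw $\psi\sim\Pi$ and then draw $\mathbf y$ with parameter $(\theta_0+h/\sqrt n,\ \Xi^j_{1/\sqrt n}\psi)$. The marginal law of $\mathbf y$ is within $\delta_{n,j}$ of the law with density $p(\mathbf y\mid\theta_0+h/\sqrt n)$.

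Let $\Lambda_{n,j}$ be the density of the absolutely continuous part of $\mathbb Q_{n,j}$ with respect to the law of $(\psi,\mathbf y)$ under $\mathbb P$. Put $s^j_\psi=h'\dot\ell_\psi+a_\psi^{k_j(\psi)}$. Applying (F1) for each $\psi$ and integrating over $\psi$ gives
$$
\log\Lambda_{n,j}=\mathbb G_ns^j_\psi-\tfrac12\|s^j_\psi\|_\psi^2+o_{\mathbb P}(1).
$$
Moreover, $\mathbb E|\mathbb G_n(s^j_\psi-s_\psi)|^2\le j^{-2}$ for all $n$, and $\|s_\psi^j\|_\psi\to\|s_\psi\|_\psi$ as $j\to\infty$. Choose $j_n\to\infty$ slowly enough that $\delta_{n,j_n}\to0$ and that $\Lambda_n=\Lambda_{n,j_n}$ satisfies the first assertion.

**Step 4: taking marginals.** By the central limit theorem given $\psi$, $\Lambda_n$ converges in law to a mixture of lognormal variables with mean one. Also $\mathbb E\Lambda_n\le1$. Hence $\mathbb E\Lambda_n\to1$, and $\Lambda_n$ is uniformly integrable. The singular part of $\mathbb Q_{n,j_n}$ has mass $1-\mathbb E\Lambda_n$. Passing to the laws of $\mathbf y$ gives
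$$
\mathbb E|L_n(h)-\mathbb E(\Lambda_n\mid\mathbf y)|\le\delta_{n,j_n}+1-\mathbb E\Lambda_n\to0.\qquad\square
$$

**Lemma 7.2.** *Let $u_\psi$ be jointly measurable with coordinates in $L_0^2(P_\psi)$, and let $g$ be measurable. If $\sqrt n\,g(\psi)+\mathbb G_nu_\psi$ is estimable, then so is $P_\psi(u_\psi u_\psi')$.*

*Proof.* Draw $\psi\sim\Pi$. Let $\psi^\circ$ be a conditionally independent copy of $\psi$ given the random measure $P_\psi$. Then draw the data from $P_\psi=P_{\psi^\circ}$. Both $(\psi,\mathbf y)$ and $(\psi^\circ,\mathbf y)$ have law $\mathbb P$, so
$$
\sqrt n\{g(\psi)-g(\psi^\circ)\}+\mathbb G_n(u_\psi-u_{\psi^\circ})\to0\quad\text{in probability.}
$$
Given $(\psi,\psi^\circ)$, the first term is nonrandom and the second is asymptotically normal. The limiting covariance must therefore vanish almost surely. That is, $u_\psi=u_{\psi^\circ}$ in $L^2(P_\psi)$.

The matrix $P_\psi(u_\psi u_\psi')$ thus equals a conditionally independent copy of itself, so it is almost surely a function of $P_\psi$. By the strong law, $P_\psi$ is almost surely a function of $(y_1,y_2,\dots)$. The martingale convergence theorem, applied to the arctangent of each entry, gives a consistent estimator. $\square$

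In model (1), write $P_zu=\int u\,f_{\theta_0}(\cdot\mid z)\,d\mu$. Let $\mathcal B$ be the set of rational-valued simple functions on a countable algebra that generates the Borel sets of $\mathcal Z$.

**Lemma 7.3.** *Let $\Pi$ be a Dirichlet process on a Polish space $\mathcal Z$, with a base measure of full support.*

*(a) For $b\in\mathcal B$, the perturbation $d\Phi_tG\propto e^{tb}dG$ is admissible. The path $q_{\theta_0,\Phi_tG}$ has score $E\{b(z)\mid y\}-Gb$. The closure $\mathcal T_G$ of these scores is linear.*

*(b) If $u\in L_0^2(P_G)$ is orthogonal to $\mathcal T_G$, then $P_zu=0$ for $G$-a.e. $z$.*

*(c) Suppose that $\mathcal Z$ and the kernel are as in Assumption 4(ii), with $\mathcal Z$ not necessarily compact. Then, for $\Pi$-a.e. $G$, every such $u$ satisfies $E(u\mid S)=0$.*

*Proof.* (a) Consider the level sets of $b$ that have positive base measure. Their weights under $G$ form a Dirichlet vector, independent of the normalized restrictions of $G$ to those sets (Ferguson, 1973). The perturbation changes only the weights, by a diffeomorphism of the open simplex that tends smoothly to the identity. Scheffé's theorem gives admissibility. The score follows from (F2). The scores form a vector space over the rationals, so their closure is linear.

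(b) Orthogonality says that $\int b(z)\,P_zu\,G(dz)=0$ for all $b\in\mathcal B$.

(c) Almost surely, $G$ is discrete with atoms dense in $\mathcal Z$. By (b), the transform $z\mapsto\int u\,e^{z'S}f_*\,d\mu$ converges absolutely and vanishes at every atom. It is continuous on the interior of the convex hull of the atoms, which contains the interior of $\mathcal Z$. It therefore vanishes on an open set. Uniqueness of Laplace transforms gives $E(u\mid S)=0$. $\square$

### 7.2 Proof of Theorem 3.1

The projection defining $\tilde\ell_\psi$ is a limit of measurable selections from the $a^k_\psi$. So $\tilde\ell_\psi$ has a jointly measurable version.

Condition (a) says that $\mathbb G_n(\tilde I_\psi^{-1}\tilde\ell_\psi)$ is estimable. By Lemma 7.2, either (a) or (b) yields positive definite statistics $\hat I_n=\tilde I_\psi+o_{\mathbb P}(1)$. Multiplying by $\hat I_n$ or its inverse shows that (a) and (b) are equivalent.

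Assume (b), with $\hat\Delta_n=\Delta_n+o_{\mathbb P}(1)$. Define the statistic
$$
M_n(h)=\exp\{h'\hat\Delta_n-\tfrac12h'\hat I_nh\}.
$$
Lemma 7.1 with $s_\psi=h'\tilde\ell_\psi$ gives $\Lambda_n=M_n(h)+o_{\mathbb P}(1)$. Since $M_n(h)$ is a function of $\mathbf y$, for every $K$,
$$
\limsup_n\mathbb E|L_n(h)-M_n(h)\wedge K|\le\limsup_n\mathbb E|\Lambda_n-M_n(h)\wedge K|\le\sup_n\mathbb E(\Lambda_n-K)^+ .
$$
The last term tends to zero as $K\to\infty$. As $\log M_n(h)$ is tight, (c) follows.

Conversely, (c) gives $h'\Delta_n=\frac12\{\log L_n(h)-\log L_n(-h)\}+o_{\mathbb P}(1)$ for every $h$. This is (b). $\square$

### 7.3 Proof of Theorem 3.2

If the normal approximation holds, the vector of posterior medians satisfies (a).

Now assume (a). Lemma 7.1 shows that $L_n(h)$ is uniformly integrable for each $h$. If $|h|\le K$ and $|\hat\Delta_n|\le K'$, then $M_n(h)\le e^{KK'}$. By Theorem 3.1(c),
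$$
\mathbb E\big[|L_n(h)-M_n(h)|;\ |\hat\Delta_n|\le K'\big]\to0 .
$$
This expectation is at most $1+e^{KK'}$. Dominated convergence and the tightness of $\hat\Delta_n$ give $\int_{|h|\le K}|L_n-M_n|\,dh=o_{\mathbb P}(1)$.

Outside the ball, use (2) for $L_n$ and Assumption 2 for $M_n$. With the continuity of $\pi$ at $\theta_0$, we obtain
$$
\int(1+|h|^2)\,\big|L_n(h)\pi(\theta_0+h/\sqrt n)-M_n(h)\pi(\theta_0)\big|\,dh=o_{\mathbb P}(1).
$$
The integral of $M_n$ is bounded away from zero in probability. Normalizing gives the total variation statement, together with
$$
\sqrt n(\bar\theta-\theta_0)=\tilde I_\psi^{-1}\Delta_n+o_{\mathbb P}(1),\qquad nV=\tilde I_\psi^{-1}+o_{\mathbb P}(1).
$$
These prove (4).

Apply (F1) to the identity perturbation. It shows that the joint law of $(\psi,\mathbf y)$ at $\theta_0+h/\sqrt n$ is contiguous to $\mathbb P$. So the remainder $R_n$ in (4) is negligible under that law as well. Since $P_\psi(\tilde\ell_\psi\dot\ell_\psi')=\tilde I_\psi$, Le Cam's third lemma gives
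$$
W_n:=\Delta_n'\tilde I_\psi^{-1}\Delta_n\Rightarrow\chi_p^2(h'\tilde I_\psi h)
$$
under $P_{\theta_0+h/\sqrt n,\psi}$, for a.e. $\psi$. The events $\{\mathbf T-p>c_\alpha\}$ and $\{W_n>c_\alpha\}$ differ only if $|R_n|>\varepsilon$ or $|W_n-c_\alpha|\le\varepsilon$. Integrate over $\psi$, let $n\to\infty$, and then let $\varepsilon\downarrow0$. This proves (5). $\square$

### 7.4 Proofs of Theorem 4.1 and its corollaries

Under (b), the vector of posterior medians satisfies (a).

Assume (a). By Lemma 7.2 there are positive semidefinite statistics $\hat\Sigma_n=\Sigma_\psi+o_{\mathbb P}(1)$. Put $Z_n=\mathbb G_n\varphi_\psi$, and let $\nu_n$ be the conditional law of $Z_n$ given $\mathbf y$. Since $Z_n$ is tight, so is $(\nu_n,\hat\Sigma_n)$. Let $(\nu,\Sigma)$ be its limit in law along a subsequence.

For $u\in\mathbb R^p$, apply Lemma 7.1 with $h=0$ and $s_\psi=u'\varphi_\psi$. Because $L_n(0)=1$,
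$$
\lim_{K\to\infty}\limsup_n\ \mathbb E\left|\int\big(e^{u'z-u'\hat\Sigma_nu/2}\wedge K\big)\,\nu_n(dz)-1\right|=0 .
$$
The integral is a bounded continuous function of $(\nu_n,\hat\Sigma_n)$. Passing to the limit and using monotone convergence in $K$, we get
$$
\int e^{u'z}\,\nu(dz)=e^{u'\Sigma u/2}\quad\text{almost surely.}
$$
This holds simultaneously for all rational $u$, so $\nu=N(0,\Sigma)$. The subsequence was arbitrary. Hence the distance between $\nu_n$ and $N(0,\hat\Sigma_n)$ is $o_{\mathbb P}(1)$.

By (a), $\sqrt n\{g(\psi)-\hat\theta_n\}=-Z_n+o_{\mathbb P}(1)$. The conditional law of the left side given $\mathbf y$ is the posterior of $\sqrt n(\theta-\hat\theta_n)$. An $o_{\mathbb P}(1)$ change of a variable changes its conditional law by $o_{\mathbb P}(1)$ in bounded Lipschitz distance. So this posterior is within $o_{\mathbb P}(1)$ of $N(0,\hat\Sigma_n)$. Replacing $\hat\theta_n$ by $\theta_n^*$ and $\hat\Sigma_n$ by $\Sigma_\psi$ gives (b). $\square$

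*Corollary 4.2.* Every subsequence has a further subsequence along which the distance in (b) tends to zero in $P_\psi$-probability for a.e. $\psi$. Let $\theta^{(j)}$ be the draws, and put $\xi_j=\sqrt n(\theta^{(j)}-\theta_n^*)$. Along that subsequence, $Z_n,\xi_1,\dots,\xi_J$ are asymptotically i.i.d. $N(0,\Sigma_\psi)$ under $P_\psi$.

The scaled error of the sample mean is $Z_n+\bar\xi$, with limit $N(0,(1+1/J)\Sigma_\psi)$. The sample covariance multiplied by $nJ$ has an independent Wishart limit with $J-1$ degrees of freedom. Hotelling's formula gives the stated law, and dominated convergence finishes the proof. $\square$

*Corollary 4.3.* Perturb only $G$, and apply Lemma 7.3 with $S=\Omega^{-1}y$. Here $E(u\mid S)=u$, so the orthogonal complement of $\mathcal T_\psi$ in $L_0^2(P_\psi)$ is zero. $\square$

### 7.5 Proof of Theorem 5.1

Let $\dot r_z$ be the derivative of $r_{\theta,z}$ at $\theta_0$. It is continuous in $z$, being a uniform limit of continuous difference quotients. For $b\in\mathcal B$, the complete-data root density $r_{\theta_0+th,z}\,e^{tb(z)/2}/(Ge^{tb})^{1/2}$ is differentiable at $t=0$ in $L^2(\mu\otimes G)$. By (F2) and Lemma 7.3, Assumption 1 holds with
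$$
\dot\ell_G=q_{\theta_0,G}^{-1}\int2r_{\theta_0,z}\dot r_z\,G(dz).
$$
Since $\mathcal B$ is dense in $L^2(G)$, the space $\mathcal T_G$ is the usual nuisance tangent space. Assumption 2 is then part of Assumption 5.

**Step 1: moment functions.** Call $m$ uniformly square integrable if
$$
\lim_{R\to\infty}\sup_{\theta,z}\int_{|m|>R}m^2f_\theta(\cdot\mid z)\,d\mu=0.
$$
For such $m$, truncation shows that $(\theta,z)\mapsto m\,r_{\theta,z}$ is continuous in $L^2(\mu)$. Let $\mathcal N$ consist of those $m$ that also satisfy $P_zm=0$ for all $z$. Every $m\in\mathcal N$ is orthogonal to $\mathcal T_G$.

We claim that there is one sequence $m^1,m^2,\dots$ in $\mathcal N$ whose closure in $L^2(P_G)$ contains the coordinates of $\tilde\ell_G$, for a.e. $G$. Let $u$ be such a coordinate.

In case (i), the spaces $L^2(P_G)$ coincide and have equivalent norms. All their elements are uniformly square integrable. Thus $P_zu$ is continuous in $z$. By Lemma 7.3(b) and the full support of $G$, we have $u\in\mathcal N$. Any countable dense subset of $\mathcal N$ will do.

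In case (ii), $S$ is sufficient for $z$, so $E(\cdot\mid S)$ does not depend on $G$. Lemma 7.3(c) gives $u=u-E(u\mid S)$. Take the bounded functions $v-E(v\mid S)$, where $v$ runs over the rational simple functions on a countable generating algebra of the sample space.

**Step 2: $\Delta_n$ is estimable.** Fix a coordinate $u_G$ of $\tilde\ell_G$ and $\varepsilon>0$. Let $k(G)$ be the first $k$ with $\|m^k-u_G\|_G<\varepsilon^2$. Since $P_Gm^k=0$ for all $G$ and $k$,
$$
\mathbb E\big|\mathbb G_n(m^{k(G)}-u_G)\big|^2\le\varepsilon^4 .
$$
By identification and Doob's theorem, the posterior mode $\hat k_n$ of $k(G)$ under $H_0$ equals $k(G)$ with probability tending to one. Chebyshev's inequality gives
$$
\limsup_n\mathbb P(|\mathbb G_nm^{\hat k_n}-\mathbb G_nu_G|>\varepsilon)\le\varepsilon^2.
$$
This proves Theorem 3.1(b), and hence (a).

**Step 3: local separation.** For $m\in\mathcal N^p$,
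$$
\int m\,f_\theta(\cdot\mid z)\,d\mu=\int m\,(r_{\theta,z}+r_{\theta_0,z})(r_{\theta,z}-r_{\theta_0,z})\,d\mu .
$$
Consequently, uniformly in $G$,
$$
P_{\theta,G}m=D(G)(\theta-\theta_0)+o(|\theta-\theta_0|),\qquad D(G)=\iint2m\,r_{\theta_0,z}\dot r_z'\,d\mu\,dG=P_G(m\tilde\ell_G').
$$
The matrix $D(G)$ is weakly continuous in $G$.

Fix $G_0$ for which Step 1 and Assumption 5 apply. Choose $m$ so close to $\tilde\ell_{G_0}$ that $D(G_0)$ is nonsingular. There are then $c,\delta>0$ and an open neighbourhood $U$ of $G_0$ such that
$$
|P_{\theta,G}m|\ge c|\theta-\theta_0|\quad\text{on }\ O=\{|\theta-\theta_0|<\delta,\ G\in U\}.
$$
Put $m_\rho=m1\{|m|\le1/\rho\}$. By uniform square integrability, we may decrease $\delta$ so that $P_{\theta,G}|m-m_\rho|\le c\rho/4$ for all $\rho<\delta$ and all $(\theta,G)$.

The complement of $O$ is compact, and $P_{\theta,G}\ne P_{G_0}$ on it. A finite covering gives a bounded vector function $v$ and $\gamma>0$ with $|P_{\theta,G}v-P_{G_0}v|\ge3\gamma$ there.

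**Step 4: the tail condition.** Let $\rho_j=2^jK/\sqrt n$ for those $j\ge0$ with $\rho_j<\delta$. With bars denoting sample means, put
$$
E_n=\{|\bar v-P_{G_0}v|\le2\gamma\}\cap\bigcap_j\{|\bar m_{\rho_j}|\le c\rho_j/2\}.
$$
Let $U'=\{G:|P_Gv-P_{G_0}v|<\gamma\}$, an open neighbourhood of $G_0$. Chebyshev's inequality gives
$$
\sup_{G\in U'}P_G(E_n^c)\le\frac Cn+\sum_j\frac C{n\rho_j^2}\le\frac Cn+\frac{2C}{K^2}.
$$

Now let $\theta=\theta_0+h/\sqrt n\in\Theta$ with $|h|>K$, and let $G$ be arbitrary.

- If $(\theta,G)\notin O$, Hoeffding's inequality gives $P_{\theta,G}(E_n)\le Ce^{-c_1n}$.
- If $(\theta,G)\in O$, choose $j$ with $\rho_j\le|\theta-\theta_0|<2\rho_j$. Then $|P_{\theta,G}m_{\rho_j}|\ge3c\rho_j/4$. The function $m_{\rho_j}$ is bounded by $1/\rho_j$ and has bounded variance. Bernstein's inequality gives $P_{\theta,G}(E_n)\le Ce^{-c_1n\rho_j^2}$.

As $\Theta$ is bounded, both bounds are at most $Ce^{-c_2|h|^2}$. By (3) and Markov's inequality, (2) holds with the event intersected with $\{G\in U'\}$. Countably many of the open sets $U'$ cover $\Pi$-almost all $G_0$. This proves (2). $\square$

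### 7.6 Proof of Theorem 5.2

**Step 1: the efficient score.** Since $\Pi$ has full support, its Cameron–Martin space is dense in $C(\mathcal W)$. Use the perturbations $\psi+tb$, with $b$ in a countable subset of that space that contains zero and is dense in $C(\mathcal W)$. They are admissible by the Cameron–Martin formula.

Write $u=\theta_0'x+\psi(w)$. The paths have scores $\lambda'(d,u)\{h'x+b(w)\}$, so Assumption 1 holds. Define
$$
\iota(u)=\sum_d\lambda'(d,u)^2e^{\lambda(d,u)}=-\sum_d\lambda''(d,u)e^{\lambda(d,u)}>0,\qquad
\xi(w,v)=\frac{E[\iota(\theta_0'x+v)\,x\mid w]}{E[\iota(\theta_0'x+v)\mid w]} .
$$
Both $\iota$ and $\xi(w,\cdot)$ are continuously differentiable. Projection gives $\tilde\ell_\psi(y)=F(y,\psi(w))$, where
$$
F(y,v)=\lambda'(d,\theta_0'x+v)\{x-\xi(w,v)\}.
$$
For each $\psi$, the variable $\iota(u)$ is bounded away from zero. So $\tilde I_\psi$ dominates a positive multiple of $E\operatorname{Var}(x\mid w)$, which proves Assumption 2.

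We have $\partial_vF=\lambda''\,(x-\xi)-\lambda'\,\partial_v\xi$. The definition of $\xi$ therefore gives
$$
E_\psi\big[\partial_vF(y,\psi(w))\mid w\big]=0. \tag{6}
$$

**Step 2: $\Delta_n$ is estimable.** We use the inequality of Brascamp and Lieb (1976). If a density on a convex set is proportional to $e^{-Q}$ and $\nabla^2Q\succeq B\succ0$, then $\operatorname{Var}(\phi)\le E(\nabla\phi'B^{-1}\nabla\phi)$ for continuously differentiable $\phi$.

Work with one coordinate of $\Delta_n$. Put $v_i=\psi(w_i)$ and $B_n=\{\max_i|v_i|\le R\}$. Given the $w_i$, the vector $v$ is Gaussian a priori. Write it as $v^0+\Gamma^{1/2}\zeta$ with $\zeta$ standard normal.

Given $\mathbf y$ and $B_n$, the density of $\zeta$ is supported on a convex set and is proportional to $e^{-Q}$, where
$$
Q(\zeta)=\tfrac12|\zeta|^2-\sum_i\lambda(d_i,\theta_0'x_i+v_i),\qquad \nabla^2Q\succeq I+c\Gamma .
$$
Here $c>0$ depends on $R$ but not on $n$.

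Put $A=\Gamma(I+c\Gamma)^{-1}$ and $\delta_i=\partial_vF(y_i,v_i)$. The variable $\hat\Delta_n=\mathbb E(\Delta_n\mid\mathbf y,B_n)$ is a statistic. The Brascamp–Lieb inequality gives
$$
\mathbb E\big[(\Delta_n-\hat\Delta_n)^2;B_n\big]\le\frac1n\,\mathbb E[\delta'A\delta;B_n].
$$
Both $A$ and $B_n$ are determined by $(\psi,w_1,\dots,w_n)$. Given these, the $\delta_i$ are independent, centred by (6), and bounded on $B_n$. The right side is therefore at most $Cn^{-1}\mathbb E\operatorname{tr}A$.

The covariance function of $\Pi$ is uniformly continuous. Given $\varepsilon>0$, choose $N$ points of $\mathcal W$ such that, conditionally on the values of $\psi$ there, every $\psi(w)$ has variance at most $\varepsilon$. Then $\Gamma=\Gamma_1+\Gamma_2$, with both terms positive semidefinite, $\operatorname{rank}\Gamma_1\le N$ and $\operatorname{tr}\Gamma_2\le n\varepsilon$.

By Weyl's inequality, the eigenvalues of $\Gamma$ after the $N$ largest sum to at most $n\varepsilon$. An eigenvalue $\kappa$ of $\Gamma$ contributes at most $\min(\kappa,1/c)$ to $\operatorname{tr}A$. Hence
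$$
n^{-1}\operatorname{tr}A\le N/(cn)+\varepsilon.
$$
It follows that $\mathbb E[(\Delta_n-\hat\Delta_n)^2;B_n]\to0$. Also $\mathbb P(B_n)\ge\Pi(\|\psi\|_\infty\le R)$, which tends to one as $R\to\infty$. So $\Delta_n$ is estimable, and all three statements of Theorem 3.1 hold.

**Step 3: the tail condition.** Marginals of log-concave functions are log-concave (Brascamp and Lieb, 1976). Thus $\log L_n(h)-h'\Delta_n$ is concave in $h$. By Theorem 3.1(c), it converges in probability to $-\frac12h'\tilde I_\psi h$ for each $h$.

Finite concave functions that converge on a dense set converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). Applying this along almost surely convergent subsequences gives uniform convergence in probability on compact sets. Therefore
$$
\lim_{K\to\infty}\liminf_n\mathbb P\Big(\sup_{|h|=K}\log L_n(h)\le-K\Big)=1 .
$$
On this event, concavity and $L_n(0)=1$ give $L_n(h)\le e^{-|h|}$ for $|h|\ge K$. Since $\pi$ is bounded, (2) follows. $\square$

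### 7.7 Proof of Theorem 5.3

Shifts of $\psi$ along finitely supported rational vectors are admissible, by the continuity of translation in $L^1$. The nuisance scores are spanned by $2^{-k}e^0+e^k$, and $\dot\ell_\psi=e^0$. Projection gives
$$
\tilde\ell_\psi=\tfrac34\Big(y^0-\sum_k2^{-k}y^k-\theta_0\Big),\qquad \tilde I_\psi=\tfrac34 .
$$
The estimator $\bar y^0-\sum_k2^{-k}\bar y^k$ satisfies Theorem 3.1(a) exactly, and has law $N(\theta,4/(3n))$. Remark 3.1 gives Assumption 3.

Because $\pi$ is flat, the $\psi_k$ are independent a posteriori, and the posterior of $\psi_k$ depends only on $\bar y^k$. Put
$$
b_k=\sqrt n\{\psi_k-\mathbb E(\psi_k\mid\bar y^k)\},\qquad v_k=n\operatorname{Var}(\psi_k\mid\bar y^k).
$$
Then
$$
\sqrt n(\bar\theta-\theta_0)=\sqrt n\,\bar e^0+\sum_j2^{-j}b_j,\qquad nV=1+\sum_j4^{-j}v_j . \tag{7}
$$
The posterior mean has Bayes risk no larger than that of $\bar y^j$. So $\mathbb Eb_j^2=\mathbb Ev_j\le1$ for every fixed $n$.

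Now take $n=n_k(\psi)=\lceil16^k/\psi_k^2\rceil$, so that $4^k\le\sqrt n\,\psi_k\le4^k+1$. This sample size depends only on $\psi_k$. By independence, the sums in (7) without their $k$th terms are bounded in probability, uniformly in $k$ and in the constants $N_j$.

At sample size $n$, the posterior density of $u=\sqrt n\,\psi_k$ is proportional to
$$
u^{-1}e^{-(u-Y)^2/2}\quad\text{on }\ [\sqrt n\,e^{-2N_k},\ \sqrt n\,e^{-N_k}],\qquad Y=\sqrt n\,\bar y^k .
$$
Fix $k$ and let $N_k\to\infty$. The variable $Y$ stays tight, and the upper endpoint is at least one. The lower endpoint is at most $(4^k+1)e^{-N_k(2-U_k)}$, which tends to zero. So the normalizing constant diverges in probability, while $\int_0^\infty ue^{-(u-Y)^2/2}du$ stays tight. Thus the posterior second moment of $u$ tends to zero in probability.

Choose $N_k$ so that this moment is at most one with probability at least $1-1/k$. On that event, $2^{-k}b_k\ge2^k-1$ and $v_k\le1$. By (7), the statistic at sample size $n_k(\psi)$ tends to infinity in $\mathbb P$-probability as $k\to\infty$.

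Its rejection probability under $P_\psi$ therefore tends to one in $\Pi$-probability, and hence $\Pi$-almost surely along a subsequence. Since $n_k(\psi)\ge16^k$, the theorem follows. $\square$

## References

Bickel, P.J. (1982). On adaptive estimation. *Annals of Statistics*, **10**, 647–671.

Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Bickel, P.J. and Kleijn, B.J.K. (2012). The semiparametric Bernstein–von Mises theorem. *Annals of Statistics*, **40**, 206–237.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, **80**, 1337–1385.

Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, **22**, 366–389.

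Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probability Theory and Related Fields*, **152**, 53–99.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Annals of Statistics*, **43**, 2353–2383.

Choi, S., Hall, W.J. and Schick, A. (1996). Asymptotically uniformly most powerful tests in parametric and semiparametric models. *Annals of Statistics*, **24**, 841–861.

Cox, D.D. (1993). An analysis of Bayesian inference for nonparametric regression. *Annals of Statistics*, **21**, 903–923.

Doob, J.L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS, Paris.

Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, **1**, 209–230.

Franssen, S., Nguyen, J. and van der Vaart, A.W. (2024). The Bernstein–von Mises theorem for semiparametric mixtures. arXiv preprint.

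Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Annals of Statistics*, **27**, 1119–1141.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, **27**, 887–906.

Le Cam, L. and Yang, G.L. (1988). On the preservation of local asymptotic normality under information loss. *Annals of Statistics*, **16**, 483–520.

Li, Y., Liu, X., Yu, J. and Zeng, T. (2018). A new Wald test for hypothesis testing based on MCMC outputs. arXiv:1801.00973.

Miller, J.W. (2018). A detailed treatment of Doob's theorem. arXiv:1801.03122.

Murphy, S.A. and van der Vaart, A.W. (2000). On profile likelihood. *Journal of the American Statistical Association*, **95**, 449–465.

Ray, K. and van der Vaart, A.W. (2020). Semiparametric Bayesian causal inference. *Annals of Statistics*, **48**, 2999–3020.

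Ritov, Y. and Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics*, **18**, 925–938.

Ritov, Y., Bickel, P.J., Gamst, A.C. and Kleijn, B.J.K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science*, **29**, 619–639.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Annals of Statistics*, **40**, 1489–1523.

Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. *Journal of the Royal Statistical Society, Series B*, **87**.
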